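\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{sideinfo}{Side information}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\dt}{\Delta t}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\survey}{\texttt{Survey}}
\newcommand{\steer}{\texttt{Steer}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\LARGE\bf A Sampling Theorem for Safe On-the-Fly Steering of Unknown Systems along Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how slowly a system with unknown nonlinear dynamics may be sampled if it must be steered safely in a single run. The system starts near an equilibrium whose input is approximately known. It must follow a given route of equilibrium states, under a zero-order hold, without leaving a tube of radius $r$. For fully actuated Lipschitz systems whose Jacobian lies in a known compact convex set, we construct a randomized controller that works whenever the sampling period is below the shortest period of oscillation that this side information allows. With noise of size $\eta$, it fails with probability at most $(C\eta/r)^\xi$ for constants $C,\xi>0$, regardless of the length of the route. It needs no nominal model and no initial safe policy. We then find the critical sampling period exactly for several kinds of side information. In every dimension $n\geq2$, it is $2\pi/\ell$ under a Lipschitz bound $\ell$, and $2\pi/\Omega$ if the skew-symmetric part of the Jacobian is also bounded by $\Omega\leq\ell$. We also determine it for componentwise Lipschitz bounds, for all convex Jacobian bounds in the plane, and for second-order systems with position-dependent forces and one input per degree of freedom. In each case, knowing the dynamics would not allow slower sampling in the worst case. Randomization is essential: deterministic controllers already fail at the period $6.1/\ell$. The results describe what is possible in principle, and their constants are very large.
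\end{abstract}

\section{Introduction}

Imagine a damaged vehicle that has been brought to rest and must now be moved through a narrow corridor. Its model is no longer valid, it may be unstable, and one excursion from the corridor ends the mission. The controller knows a few bounds on the dynamics, receives a noisy state every $\dt$ seconds, and holds each input until the next measurement. This paper asks for which $\dt$ the vehicle can be brought through.

Djeumou, Vinod, Goubault, Putot, and Topcu~\cite{source} showed how side information, such as Lipschitz bounds, gradient bounds, monotonicity, and decoupling, supports reachability analysis and control from one ongoing trajectory. Their algorithms are certified for
\begin{equation}\label{eq:old}
\sqrt n\,\beta\,\dt<1,
\end{equation}
where $n$ is the state dimension and $\beta$ is the Euclidean norm of the vector of componentwise Lipschitz bounds. Their control guarantee bounds the suboptimality of a single step. It leaves open whether a task can be completed safely, and how much of the restriction on $\dt$ is forced by ignorance of the dynamics.

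We answer both questions for the task of following a route of equilibria under small noise. For the basic kinds of side information, ignorance forces no restriction at all. A fully actuated unknown system can be steered, with probability close to one, up to the first sampling period at which some \emph{known linear} system in the class becomes uncontrollable. Instability and nonlinearity affect the constants, but they do not move the threshold.

The difficulty is that learning and safety depend on each other. At a fixed $\dt$, a Lipschitz system can be equally nonlinear at every spatial scale, so short moves need not be easier to predict than long ones. An experiment is safe only if the controller can return from its outcome, and what it knows about returning expires as it travels. It can safely try inputs close to inputs that have worked. This explores only one connected set of experiments, which could miss the inputs needed further along the route. We show by a degree argument that it misses none of the required transitions, provided that the side information excludes short closed loops.

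\noindent\textbf{Contributions.}
First, we develop a controller, \steer{}, for Lipschitz systems with any number of inputs whose equilibria satisfy a loop-free condition (Theorem~\ref{thm:main}). It follows a route of length $D$ within a tube of radius $r$, in time $O(D/r+\log(r/\eta))$, with a failure bound that does not depend on $D$. Second, for fully actuated systems, we bound the critical sampling period between the shortest nonlinear and the shortest linear period of oscillation allowed by the side information (Theorem~\ref{thm:sandwich}). We prove that the bounds coincide for Lipschitz and rotation bounds, for componentwise bounds, and in the plane (Theorem~\ref{thm:exact}). For componentwise bounds, the answer exceeds the limit in~\eqref{eq:old} by a factor of at least $2\pi\sqrt{2n}$. Third, we treat two classes with fewer inputs than states (Theorem~\ref{thm:under}). Finally, we show that no deterministic controller attains the threshold for a Lipschitz bound, even with the derivative measurements of~\cite{source} (Theorem~\ref{thm:det}). The construction searches a grid whose size is exponential in the dimension, and we do not propose it for real-time use.

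\noindent\textbf{Related work.}
Further work on on-the-fly control bounds multistep suboptimality~\cite{onetrial} or the regret of one-step decisions~\cite{regret}. Myopic control~\cite{myopic} relies on short learning cycles, and guaranteed reachability~\cite{shafa} describes states that every consistent system can reach. Sampled-data funnel control~\cite{funnel} keeps unknown systems in a tube under a sufficient condition on the sampling rate. These works do not identify the largest admissible period.

Safe exploration methods enlarge a given safe set by continuity~\cite{safeopt,berkenkamp,yang}. The closest result is that of Prajapat et al.~\cite{prajapat}. Starting from a known invariant safe set, they explore, without resets, the connected set of safe policies. Our search uses the same principle of testing neighbors of safe experiments and then returning. We prove that the connected set contains every transition needed to continue, and we do not assume an initial safe set. Our initial search through candidate controllers is in the spirit of M{\aa}rtensson~\cite{martensson}.

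Xie and Guo~\cite{xieguo} found the critical Lipschitz constant for deterministic feedback in scalar discrete-time systems. For scalar sampled systems with $|f(x)|\leq\ell|x|+c$, Xue and Guo showed that stabilization is possible for $\ell\dt<\log4$ and impossible for $\ell\dt>7.53$~\cite{xueguo,guo}. Their class and their task differ from ours, and we do not close that gap. Theorem~\ref{thm:det} follows their method of keeping two consistent systems alive.

For known linear systems, the loss of controllability under sampling is described by Kalman, Ho, and Narendra~\cite{khn}. Zeng et al.~\cite{zeng} give a nonlinear sampling theorem for identification. The constant $2\pi/\ell$ is Yorke's bound on the periods of Lipschitz vector fields~\cite{yorke}, and Perov~\cite{perov} obtains extensions through Wirtinger's inequality. Our Lemma~\ref{lem:period} adapts that approach and Bendixson's planar argument. We also use two classical ideas from degree theory: the continuation principle of Leray and Schauder~\cite{leray}, and Krasnosel'skii's deformation of a flow map into its vector field~\cite{kras}.

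\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $B(c,s)$ for the closed ball with center $c$ and radius $s$. The norm of a tuple of vectors, such as a state--input pair or a sequence of inputs, is the largest of their norms. An input $u$ also denotes the constant sequence $(u,\dots,u)$. We set $2\pi/0=\infty$.

\subsection{Sampled Trajectories}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=h(x,u)+d(t),\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $d$ is a measurable disturbance and $u$ is constant between the sampling times $t_i=i\dt$. We call $h$ \emph{$L$-Lipschitz} if $|h(x,u)-h(x',u')|\leq L|x-x'|+L|u-u'|$. An \emph{equilibrium} is a pair $e=(x_e,u_e)$ with $h(e)=0$. We write $\Nb(e,r)=B(x_e,r)\times B(u_e,r)$.

A \emph{block} consists of $k$ consecutive sampling periods and is driven by a sequence $w\in(\R^m)^k$. Let $h$ be $L$-Lipschitz on $\Nb(e,r)$, and put
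\[
\tau=k\dt,\qquad \Lambda=\mathrm e^{L\tau}(1+L\tau+\tau),\qquad \rho=\frac{r}{2\Lambda}.
\]
By Gr\"onwall's inequality, two trajectories in $\Nb(e,r)$ satisfy
\begin{multline}\label{eq:gronwall}
|x(t)-x'(t)|\\ \leq\Lambda\max\{|x(0)-x'(0)|,\,|w-w'|,\,\sup|d-d'|\}
\end{multline}
for $t\leq\tau$. In particular, a block stays in $\Nb(e,r)$ if $|x(0)-x_e|$, $|w-u_e|$, and $\sup|d|$ are at most $\rho$. For $d=0$, we denote the state after one period by $\Phi(x,u)$ and the state after one block by $\Psi(x,w)$. Both maps are $\Lambda$-Lipschitz within distance $\rho$ of $e$, in the tuple norm.

\subsection{Brouwer Degree}

Let $O$ be a bounded open subset of a finite-dimensional space, and let $F$ map $\overline O$ continuously into a space of the same dimension. For $y\notin F(\partial O)$, the integer $\deg(F,O,y)$ has the following properties~\cite{nirenberg}. If it is nonzero, then $y\in F(O)$. It is unchanged by homotopies that avoid $y$ on $\partial O$, by moving $y$ along a path that avoids $F(\partial O)$, and by replacing $O$ with an open subset that contains $F^{-1}(y)$. It is multiplicative for Cartesian products. An invertible linear map has degree $\pm1$ at $y=0$ if $0\in O$. Orientations will not matter.

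\section{Problem Statement}

The function $h$ in~\eqref{eq:sys} is unknown. The controller is given a \emph{route}, which is a $1$-Lipschitz curve $\gamma:[0,D]\to\R^n$, together with the positive numbers $L$, $r$, and $\eta$.

\begin{assumption}[\textsc{Route of equilibria}]\label{ass:route}
There is an unknown continuous function $\nu:[0,D]\to\R^m$ such that every $e(\theta)=(\gamma(\theta),\nu(\theta))$ is an equilibrium. The function $h$ is $L$-Lipschitz on every $\Nb(e(\theta),r)$.
\end{assumption}

We call $\nu(\theta)$ the \emph{trim input} and $\mathcal T=\bigcup_\theta\Nb(e(\theta),r)$ the \emph{tube}. Nothing is assumed outside the tube.

\begin{assumption}[\textsc{Bounded errors}]\label{ass:noise}
At time $t_i$, the controller measures $x(t_i)$ with an error of norm at most $\eta$. Moreover, $|d(t)|\leq\eta$, $|x(0)-\gamma(0)|\leq\eta$, and the controller knows an input $\hat u_0$ with $|\hat u_0-\nu(0)|\leq\eta$.
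\end{assumption}

The controller may use all past measurements and may make random choices. The function $h$ and the input $\hat u_0$ are fixed before these choices. All probabilities refer to these choices only.

\begin{problem}[\textsc{Safe steering}]\label{prob:steer}
Given $\delta\in(0,1)$, ensure with probability at least $1-\delta$ that $(x(t),u(t))\in\mathcal T$ for all $t\geq0$ and that $|x(t)-\gamma(D)|\leq\delta$ for all large $t$.
\end{problem}

Side information defines a class of functions $h$. We call the class \emph{steerable} at $\dt$ if, for all $\gamma$, $r$, and $\delta$, there are $\eta>0$ and a single controller that solves Problem~\ref{prob:steer} for every member of the class under Assumptions~\ref{ass:route} and~\ref{ass:noise}.

\begin{problem}[\textsc{Critical sampling period}]\label{prob:crit}
Find $\dt^\star$, the supremum of all $T$ such that the class is steerable at every $\dt<T$.
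\end{problem}

\begin{example}[\textsc{Vehicle in a current}]
Let $\dot x=f(x)+u$ in the plane, which we identify with $\mathbb C$. Every state is an equilibrium for $u=-f(x)$. In the vortex $f(x)=\mathrm i\omega x$, a period that begins with velocity $v$ produces the displacement $v(\mathrm e^{\mathrm i\omega\dt}-1)/(\mathrm i\omega)$. For $\pi<\omega\dt<2\pi$, this displacement makes an obtuse angle with $v$, so aiming at the goal moves the vehicle away from it. For $\omega\dt=2\pi$, every input returns the vehicle to its starting point.
\end{example}

\section{Safe Steering of Unknown Dynamics}

We develop \steer{} to address Problem~\ref{prob:steer}. It carries along the route a table of inputs that return the system to the center of a ball. It uses the table to protect a set of experiments, and uses the experiments to build the next table.

\subsection{Loop-Free Equilibria}

\begin{definition}[\textsc{Loop-free equilibrium}]\label{def:lf}
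Let $M\geq1$, and let $h$ be $L$-Lipschitz on $\Nb(e,r)$. The equilibrium $e$ is \emph{$(k,M)$-loop-free at radius $r$} if there is an $n$-dimensional subspace $\W\subseteq(\R^m)^k$, containing all sequences $(0,\dots,0,u)$, such that $\psi(v)=\Psi(x_e,u_e+v)-x_e$ satisfies
\begin{enumerate}
\item $|v|\leq M|\psi(v)|$ for all $v\in\W$ with $|v|\leq\rho$;
\item $\deg(\psi,\{v\in\W:|v|<\rho\},0)\neq0$.
\end{enumerate}
\end{definition}

The first condition says that no nontrivial maneuver in $\W$ nearly closes a loop. Section~\ref{sec:crit} derives both conditions from side information. The controller needs $k$ and $M$. It does not need $\W$, which may vary along the route.

In the rest of this section, Assumptions~\ref{ass:route} and~\ref{ass:noise} hold and every $e(\theta)$ is $(k,M)$-loop-free at radius $r$. We fix
\begin{gather*}
\Gamma=\max\{30,2M\Lambda\},\quad s_{\min}=\Gamma^{10}\eta,\quad s_{\max}=\Gamma^{-4}r,\\
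\alpha=\Gamma^{-4},\quad\kappa=\Gamma^{-6},\quad\zeta=2\Gamma^{-7},\quad\eps=\Gamma^{-9}.
\end{gather*}
A \emph{scale} is a number $s\in[s_{\min},s_{\max}]$.

\begin{lemma}[\textsc{A priori bounds}]\label{lem:apriori}
Let $e=e(\theta)$ and $v\in\W$, and let $|x-x_e|$, $|u-u_e|$, and $|v|$ be at most $\rho$. Then
\begin{align}
|v|&\leq\Gamma\max\{|x-x_e|,|\Psi(x,u_e+v)-x_e|\},\label{eq:b1}\\
|u-u_e|&\leq\Gamma\max\{|x-x_e|,|\Phi(x,u)-x_e|\}.\label{eq:b2}
\end{align}
If a block with $|w-u_e|\leq\rho$ starts at a measurement $x\in B(x_e,\rho-\eta)$, then its final measurement $y$ satisfies
\begin{equation}\label{eq:meas}
|y-\Psi(x,w)|\leq\Gamma\eta.
\end{equation}
The same bound holds for one period, with $\Phi$ in place of $\Psi$.
\end{lemma}

All proofs are in the appendix.

\subsection{Renewing a Return Table Safely}

\begin{definition}[\textsc{Return table}]
Let $s$ be a scale and $c=\gamma(\theta)$. A \emph{table} for $(\theta,s)$ consists of an input $\hat u$ with $|\hat u-\nu(\theta)|\leq\alpha s$ and a map $R:B(c,(1+\kappa)s)\to(\R^m)^k$ with $|R(x)-\hat u|\leq6\Gamma s$. It is \emph{valid} if $|\Psi(x,R(x))-c|\leq\alpha s/2$ for every $x$ in the domain of $R$.
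\end{definition}

We call $B(c,\alpha s)$ the \emph{home ball} and partition it into finitely many \emph{cells} of diameter at most $\eps s$. Here and below, we use translated and scaled copies of one fixed partition. A \emph{node} is a pair of sequences
\[
(w_1,w_2)\in(\hat u,\hat u)+\tfrac{\eps s}{\sqrt m}\mathbb Z^{2km},\qquad |w_1-\hat u|,|w_2-\hat u|\leq2\Gamma s.
\]
The \emph{root} is the node $(\hat u,\hat u)$. Two nodes are \emph{neighbors} if they are vertices of a common cube of this lattice. Each cube has diameter $\eps s$ in the tuple norm.

\survey{} (Algorithm~\ref{alg:survey}) makes round trips from the home ball. The first block of a trip selects a state, the second tests an input from that state, and the third returns home. The controller cannot choose the cell in which it lands, so it runs a separate search for each cell.

\begin{algorithm}[t]
\caption{\survey{}: Experiments protected by a table.}\label{alg:survey}
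\begin{algorithmic}[1]
\Require Center $c=\gamma(\theta)$, scale $s$, table $(R,\hat u)$.
\State Give each cell a queue that contains only the root
\Loop
\State Apply $R$ at the current measurement for one block
\State If the new measurement is not in $B(c,\alpha s)$, \textbf{abort}
\State If some cell has an empty queue, \textbf{return} its records
\State Select the cell that contains the measurement
\State Remove a node $(w_1,w_2)$ from its queue
\State Apply $w_1$ and measure $x$; apply $w_2$ and measure $y$
\State Store the record $(x,w_2,y)$ in the selected cell
\If{$x,y\in B(c,(1+\kappa/2)s)$}
\State Add to its queue each neighbor of $(w_1,w_2)$ that has never been in that queue
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textsc{Safe experiments are complete}]\label{lem:survey}
Start \survey{} with a table for $(\theta,s)$ and a measurement in the domain of $R$. For all admissible errors and disturbances:
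\begin{enumerate}
\item[(a)] The run is well defined and lasts a number of blocks bounded in terms of $n,m,k,\Gamma$. It stays in $\Nb(e(\theta),\Gamma^3s)$, and its last measurement lies in $B(c,\Gamma^3s)$.
\item[(b)] If the table is valid, the run does not abort.
\item[(c)] If the run does not abort, then for all $x,y\in B(c,s)$ it returns a record $(x',w,y')$ with $|x'-x|,|y'-y|\leq\zeta s$. Moreover, some sampling period of the run begins and ends with measurements in $B(c,\zeta s)$.
\end{enumerate}
\end{lemma}

Part (c) is the central step. The experiments that start and end their second block in the ball may form many connected components. The component of the trivial experiment carries the whole degree, so it alone realizes every transition in the ball. Part (c) does not assume that the table is valid, so a completed run certifies its own output.

After a completed run, we define a new table. Among the returned records $(x',w,y')$ with $|y'-c|\leq\zeta s$, choose one with $x'$ closest to $x$, and set $R'(x)=w$. Let $\hat u'$ be the input of any sampling period as in Lemma~\ref{lem:survey}(c).

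\begin{lemma}[\textsc{Moving and resizing a table}]\label{lem:move}
Suppose that a run as in Lemma~\ref{lem:survey} does not abort. Let $|\theta'-\theta|\leq\kappa s$, and let $s'\in[s/2,(1+\kappa)s]$ be a scale. Then $(R',\hat u')$ is a valid table for $(\theta',s')$, and its domain contains the current measurement.
\end{lemma}

\subsection{The First Table and the Complete Controller}

The first table is guessed. A \emph{random table} at scale $s$ uses $\hat u=\hat u_0$. Partition $B(\gamma(0),(1+\kappa)s)$ into $N_1$ pieces of diameter at most $\eps s$. On each piece, let $R$ be a constant drawn independently and uniformly from the $N_2$ points $w\in\hat u_0+\frac{\eps s}{\sqrt m}\mathbb Z^{km}$ with $|w-\hat u_0|\leq6\Gamma s$.

\begin{lemma}[\textsc{Guessing a table}]\label{lem:guess}
A random table is a valid table for $(0,s)$ with probability at least $p=N_2^{-N_1}$. This number depends only on $n,m,k,\Gamma$.
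\end{lemma}

A wrong guess enlarges the distance to the equilibrium only by a bounded factor. \steer{} (Algorithm~\ref{alg:steer}) therefore has a logarithmic number of attempts before it approaches the boundary of the tube.

\begin{algorithm}[t]
\caption{\steer{}: Safe steering along a route.}\label{alg:steer}
\begin{algorithmic}[1]
\Require Route $\gamma$, input $\hat u_0$, and $L,M,k,\dt,r,\eta$.
\For{$s=s_{\min},\Gamma^3s_{\min},\Gamma^6s_{\min},\dots$ with $s\leq s_{\max}$}
\State Run \survey{} at $(0,s)$ with a new random table
\State If the run does not abort, set $\theta\gets0$ and exit the loop
\EndFor
\State If every run aborted, declare failure and stop
\Statex \emph{After each update below, build the table of Lemma~\ref{lem:move} and run} \survey{} \emph{with it.}
\State While $s<s_{\max}$, set $s\gets\min\{(1+\kappa)s,s_{\max}\}$
\State While $\theta<D$, set $\theta\gets\min\{\theta+\kappa s,D\}$
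\State Forever, set $s\gets\max\{s/2,s_{\min}\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textsc{Safe on-the-fly steering}]\label{thm:main}
There are constants $C,\xi>0$, depending only on $n,m,k,L,M,\dt$, with the following property. Let Assumptions~\ref{ass:route} and~\ref{ass:noise} hold, let every $e(\theta)$ be $(k,M)$-loop-free at radius $r$, and let $C\eta\leq r$. With probability at least $1-(C\eta/r)^\xi$, simultaneously for all admissible measurement errors and disturbances, \steer{} ensures that
\begin{align*}
(x(t),u(t))&\in\mathcal T&&\text{for all }t\geq0,\\
|x(t)-\gamma(D)|&\leq C\eta&&\text{for all }t\geq C\Big(\frac Dr+\log\frac r\eta\Big).
\end{align*}
\end{theorem}

\begin{remark}
All of the risk lies in finding the first table. If a valid table is supplied, the rest of the construction is deterministic and cannot fail. The order $D/r$ of the travel time is optimal on long straight routes, even for a known system, because the speed in the tube is at most $2Lr+\eta$. The exponent $\xi$ that we obtain is doubly exponentially small in $n$.
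\end{remark}

\section{From Side Information to the Critical Sampling Period}\label{sec:crit}

We now address Problem~\ref{prob:crit}. Each condition below is imposed on every set $\Nb(e(\theta),r)$.

\subsection{Fully Actuated Systems}

\begin{sideinfo}[\textsc{Jacobian bounds}]\label{side:jac}
We have $m=n$ and $h(x,u)=f(x)+G(x)u$, with $f$ and $G$ unknown. The singular values of $G(x)$ are at least a given $\sigma\in(0,L]$. We are given a nonempty compact convex set $K$ of matrices of norm at most $L$ such that, for every $u$, $\partial h/\partial x\in K$ for almost every $x$.
\end{sideinfo}

Lipschitz bounds, gradient bounds, monotonicity, and decoupling are all convex constraints of this form. No knowledge of the signs or directions in $G$ is required.

We attach two numbers to $K$. Let $P(K)\in(0,\infty]$ be the infimum of the periods of nonconstant periodic orbits of Lipschitz vector fields that are defined on an open ball and have Jacobian in $K$ almost everywhere. Let $\omega(K)$ be the largest $\omega>0$ such that $\mathrm i\omega$ is an eigenvalue of a matrix in $K$, with $\omega(K)=0$ if there is none.

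\begin{theorem}[\textsc{Sampling and oscillation}]\label{thm:sandwich}
Under Side information~\ref{side:jac},
\[
P(K)\ \leq\ \dt^\star\ \leq\ 2\pi/\omega(K).
\]
More precisely:
\begin{enumerate}
\item[(a)] If $\dt<P(K)$, every $e(\theta)$ is $(1,M)$-loop-free at radius $r$, with $M$ depending only on $K,L,\sigma,\dt$. Hence Theorem~\ref{thm:main} applies.
\item[(b)] If $\dt=2\pi/\omega(K)$, or if $0\in K$ and $\dt\geq2\pi/\omega(K)$, there are a linear system in the class and a route on which every controller fails, even with a known model and no noise.
\end{enumerate}
\end{theorem}

The next lemma lets us match the two bounds.

\begin{lemma}[\textsc{Shortest periods}]\label{lem:period}
In every dimension, $P(K)\geq2\pi/\Omega(K)$, where $\Omega(K)=\max_{A\in K}\|A-A^\T\|/2$. If $n=2$, then $P(K)\geq2\pi/\omega(K)$.
\end{lemma}

\begin{theorem}[\textsc{Exact critical periods}]\label{thm:exact}
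Let Side information~\ref{side:jac} hold with $n\geq2$.
\begin{enumerate}
\item[(a)] If $K=\{A:\|A\|\leq\ell,\ \|A-A^\T\|\leq2\Omega\}$ with $0\leq\Omega\leq\ell$, then $\dt^\star=2\pi/\Omega$. In particular, a Lipschitz bound $\ell$ alone gives $\dt^\star=2\pi/\ell$.
\item[(b)] Let $K$ consist of the matrices whose $j$th row has norm at most $\ell_j$, where $\ell_1\geq\dots\geq\ell_n\geq0$ and $\ell_2>0$. Put $\beta^2=\sum_j\ell_j^2$ and $\ell'=(\beta^2-\ell_1^2)^{1/2}$. Then
\[
\dt^\star=\begin{cases}2\sqrt2\,\pi/\beta,&\ell_1\leq\ell',\\ 2\pi/\sqrt{\ell_1\ell'},&\ell_1>\ell'.\end{cases}
\]
\item[(c)] If $n=2$, then $\dt^\star=2\pi/\omega(K)$ for every $K$.
\end{enumerate}
The values are the same if the controller is told $h$.
\end{theorem}

\begin{remark}[\textsc{The worth of side information}]
The bounds of~\cite{source} imply those in (b), with the same $\beta$ as in~\eqref{eq:old}, whenever the tube lies in the state and input domains used there. Both cases of (b) give $\dt^\star\geq2\sqrt2\pi/\beta$.

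Qualitative information can remove the limit altogether. By (a), $\dt^\star=\infty$ for gradient dynamics, however unstable. By (c), the same holds for planar monotone systems with nonnegative off-diagonal derivatives, whose Jacobians have real eigenvalues. It also holds if all matrices in $K$ are lower triangular. In that case, the first nonconstant coordinate of an orbit solves a scalar autonomous equation and is monotone, so $P(K)=\infty$.
\end{remark}

\subsection{Systems with Fewer Inputs than States}

\begin{sideinfo}[\textsc{Second-order dynamics}]\label{side:mech}
The state is $x=(q,\dot q)$ with $q\in\R^m$, and the undisturbed dynamics are $\ddot q=f(q)+G(q)u$. For every $u$, the right-hand side is $\omega^2$-Lipschitz in $q$. The singular values of $G(q)$ are at least $\sigma$. Here $\omega,\sigma>0$ are given and $L\geq\max\{1,\omega^2,\sigma\}$.
\end{sideinfo}

\begin{sideinfo}[\textsc{Controllable linearizations}]\label{side:lin}
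We are given a compact set of controllable pairs $(A,B)$ in which $B$ has rank $m$ and all eigenvalues of $A$ have imaginary part at most $\omega$. For every $e=e(\theta)$, some unknown pair in this set satisfies
\[
|h(x,u)-A(x-x_e)-B(u-u_e)|\leq L|(x,u)-e|^2.
\]
\end{sideinfo}

\begin{theorem}[\textsc{Half-period thresholds}]\label{thm:under}
Under Side information~\ref{side:mech}, $\dt^\star=\pi/\omega$, also if the controller is told $h$. Under Side information~\ref{side:lin}, $\dt^\star\geq\pi/\omega$.
\end{theorem}

The upper bound in the first statement uses a resonant disturbance of arbitrarily small size.

\subsection{Deterministic Controllers}

In~\cite{source}, the input at time $t_i$ may depend on the current state and on the states and derivatives at earlier sampling times. Exact data of this kind cannot replace randomization.

\begin{theorem}[\textsc{Randomization is necessary}]\label{thm:det}
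Let $\ell\dt\geq6.1$ and $r>0$. Let the route be the segment from $0$ to the first unit vector $\mathbf e_1$, and let $x(0)=0$ and $d=0$. Consider a deterministic controller that knows, at time $t_i$, the exact values of $x(t_j)$ for $j\leq i$ and of $\dot x(t_j^+)$ for $j<i$. There is a Lipschitz function $g$, with $g(0)=0$ and $0.8\ell\leq g'\leq\ell$ almost everywhere, such that the system
\[
\dot x=g(x_1)\mathbf e_1+\sigma u
\]
either keeps its first coordinate $x_1$ at zero forever or leaves the tube.
\end{theorem}

These systems belong to the class of Theorem~\ref{thm:exact}(a) for every $\Omega$. Hence, for $6.1/\ell\leq\dt<2\pi/\Omega$, that class is steerable only by randomized controllers. This interval is never empty. The theorem does not cover controllers that also learn the drift at the current state before choosing their input.

\section{Conclusion}

A randomized controller can steer an unknown Lipschitz system safely along a route of loop-free equilibria, from a start near rest and under small noise. For fully actuated systems, this turns a lower bound on periods of oscillation into a control guarantee, and the guarantee is sharp for the side information in Theorem~\ref{thm:exact}. Three questions remain open: the value of $\dt^\star$ for a general $K$ when $n\geq3$, the exact deterministic threshold, and whether the dependence on the dimension can be made polynomial.

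\appendices
\section{}

\section*{Proof of Lemma~\ref{lem:apriori}}

By Definition~\ref{def:lf} and~\eqref{eq:gronwall},
\[
|v|\leq M\big(|\Psi(x,u_e+v)-x_e|+\Lambda|x-x_e|\big).
\]
Since $M(1+\Lambda)\leq\Gamma$, this gives~\eqref{eq:b1}. For $v=(0,\dots,0,u-u_e)\in\W$, we have $\psi(v)=\Phi(x_e,u)-x_e$, and the same argument gives~\eqref{eq:b2}. By~\eqref{eq:gronwall}, the true final state of a block is within $\Lambda\eta$ of $\Psi(x,w)$. Measuring it adds at most $\eta$, and $\Lambda+1\leq\Gamma$. The argument for one period is identical.\done

\smallskip
\noindent\emph{Normalization.} In the proofs of Lemmas~\ref{lem:survey}--\ref{lem:guess}, we move $e(\theta)$ to the origin and measure states and inputs in units of $s$. Then $\rho\geq\Gamma^3$, and the error in~\eqref{eq:meas} is at most $\eps$. The maps $\Phi$ and $\Psi$ vanish at the origin and are $\Gamma$-Lipschitz. Every argument at which we evaluate them has norm at most $4\Gamma^2$, so Lemma~\ref{lem:apriori} applies. Since $\Gamma\geq30$,
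\[
\eps\leq\zeta\leq\kappa/4,\qquad7\Gamma\kappa\leq\alpha/4,\qquad\Gamma^3\alpha<1.
\]

\section*{Proof of Lemma~\ref{lem:survey}}

Fix a cell and a point $a$ in it, so that $|a|\leq\alpha$. For $\bw=(w_1,w_2)$ with $|\bw|\leq3\Gamma$, define
\[
\Theta(\bw)=\big(\Psi(a,w_1),\ \Psi(\Psi(a,w_1),w_2)\big).
\]
All nodes lie in this domain, and
\begin{equation}\label{eq:theta}
|\Theta(\bw)|\leq\Gamma^2\max\{\alpha,|\bw|\}.
\end{equation}
Suppose that a node within $\eps$ of $\bw$ is played from any measurement in the cell. By~\eqref{eq:meas}, its outcome $(x,y)$ satisfies
\begin{equation}\label{eq:outcome}
\begin{aligned}
|x-\Theta_1(\bw)|&\leq(\Gamma+1)\eps\leq\zeta,\\
|y-\Theta_2(\bw)|&\leq\Gamma(\Gamma+1)\eps+\eps\leq\zeta.
\end{aligned}
\end{equation}
We call a played node \emph{accepted} if its outcome has norm at most $1+\kappa/2$.

\emph{Part (a).} By~\eqref{eq:theta} and~\eqref{eq:outcome}, the outcome of the root has norm at most $\Gamma^2\alpha+\zeta<1$. Any other queued node $\bw$ has an accepted neighbor in the same cell. The outcomes of both are within $\zeta$ of $\Theta(\bw)$. Thus every outcome has norm at most $1+\kappa/2+2\zeta\leq1+\kappa$, and $R$ is evaluated only on its domain.

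Every block therefore starts at a measurement of norm at most $1+\kappa$ and uses inputs of norm at most $6\Gamma+\alpha\leq7\Gamma$. By~\eqref{eq:gronwall} and~\eqref{eq:meas}, the true states and the final measurement have norm at most $7\Gamma^2+\eps\leq\Gamma^3$. Each node is played at most once per cell, which bounds the duration.

\emph{Part (b).} If the table is valid, applying $R$ produces a measurement of norm at most $\alpha/2+\eps\leq\alpha$.

\emph{Part (c), degree.} Take the cell whose records are returned. Restrict $\Theta$ to the closure of
\[
V=\{\bw\in\W\times\W:|\bw|<2\Gamma\}.
\]
This is a map between spaces of dimension $2n$. For $\lambda\in[0,1]$, consider the homotopy
\[
H_\lambda(\bw)=\big(\Psi(\lambda a,w_1),\ \Psi(\lambda\Psi(\lambda a,w_1),w_2)\big).
\]
At a zero of $H_\lambda$, \eqref{eq:b1} gives $|w_1|\leq\Gamma\alpha$ and $w_2=0$. Thus all zeros lie in the convex set
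\[
V_0=\{\bw\in\W\times\W:|\bw|\leq\Gamma\alpha\}.
\]
Since $H_0=\psi\times\psi$ and $H_1=\Theta$, Definition~\ref{def:lf} gives $\deg(\Theta,V,0)\neq0$.

Let $O=\{\bw\in V:|\Theta(\bw)|<1\}$. Applying~\eqref{eq:b1} to each block shows that $|\bw|\leq\Gamma$ on $O$, so $\overline O\subset V$. By~\eqref{eq:theta}, $|\Theta|\leq\Gamma^3\alpha<1$ on $V_0$. Let $O_0$ be the connected component of $O$ that contains $V_0$. It contains every zero of $\Theta$, so $\deg(\Theta,O_0,0)\neq0$. Its boundary lies in $V\setminus O$, so $|\Theta|=1$ there. The degree is therefore nonzero at every point of norm less than one. By compactness,
\begin{equation}\label{eq:onto}
\Theta(\overline{O_0})\supseteq B(0,1)\times B(0,1).
\end{equation}

\emph{Part (c), search.} Let $E$ be the union of $O_0$ and the segment from $0$ to the root. This set is connected. On it, $|\bw|\leq\Gamma$ and $|\Theta(\bw)|<1$. Let $\mathcal Q$ be the finite family of closed lattice cubes that meet $E$. Their vertices are nodes, because they are within $\Gamma+\eps+\alpha\leq2\Gamma$ of the root. By~\eqref{eq:outcome}, each such vertex is accepted if it is played.

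Since the queue was emptied, playing one vertex of a cube in $\mathcal Q$ implies that all of its vertices were played. Since $E$ is connected, any two cubes in $\mathcal Q$ are joined by a chain in $\mathcal Q$ in which consecutive cubes share a vertex. The root is a vertex of one of these cubes. Hence all of their vertices were played.

The cubes cover $\overline{O_0}$. Given $x,y\in B(0,1)$, choose $\bw\in\overline{O_0}$ with $\Theta(\bw)=(x,y)$, using~\eqref{eq:onto}. A played node lies within $\eps$ of $\bw$, and~\eqref{eq:outcome} gives the required record.

Finally, take $x=y=0$. Then $w_2=0$ by~\eqref{eq:b1}. The second block of the corresponding trip starts at a measurement of norm at most $(\Gamma+1)\eps$ and uses inputs of norm at most $\eps$. One period later, the measurement has norm at most $\Gamma(\Gamma+1)\eps+\eps\leq\zeta$.\done

\section*{Proof of Lemma~\ref{lem:move}}

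In normalized units, $c'=\gamma(\theta')$ has norm at most $\kappa$, and $1/2\leq s'\leq1+\kappa$.

We first check the trim input. Let $\vartheta$ lie between $\theta$ and $\theta'$. If $|\nu(\vartheta)|\leq\rho$, then~\eqref{eq:b2}, applied to the equilibrium pair $e(\vartheta)$, gives $|\nu(\vartheta)|\leq\Gamma\kappa<\rho$. Since $\nu$ is continuous and $\nu(\theta)=0$, it follows that $|\nu(\theta')|\leq\Gamma\kappa$. By~\eqref{eq:b2} and~\eqref{eq:meas}, $|\hat u'|\leq\Gamma(\zeta+\eps)\leq\Gamma\kappa$. Hence $|\hat u'-\nu(\theta')|\leq2\Gamma\kappa\leq\alpha s'$. Also,
\[
|R'(x)-\hat u'|\leq2\Gamma+\alpha+\Gamma\kappa\leq3\Gamma\leq6\Gamma s'.
\]

Now let $x\in B(c',(1+\kappa)s')$, so that $|x|\leq1+4\kappa$. Apply Lemma~\ref{lem:survey}(c) to the point of $B(0,1)$ closest to $x$ and to the target $0$. It shows that the record $(x',w,y')$ selected by $R'$ has $|x-x'|\leq4\kappa+\zeta$. Therefore
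\begin{align*}
|\Psi(x,w)-c'|&\leq\Gamma|x-x'|+|\Psi(x',w)-y'|+|y'|+|c'|\\
&\leq\Gamma(4\kappa+\zeta)+\eps+\zeta+\kappa\\
&\leq7\Gamma\kappa\leq\alpha s'/2.
\end{align*}
The current measurement lies in the old home ball, so its distance to $c'$ is at most $\alpha+\kappa\leq s'$.\done

\section*{Proof of Lemma~\ref{lem:guess}}

Since $|\hat u_0|\leq\eps\leq\alpha$, every outcome of the draw is a table. Pick a point $x$ in one of the pieces, so that $|x|\leq2$. By~\eqref{eq:b1}, the homotopy $v\mapsto\Psi(\lambda x,v)$ has no zero with $v\in\W$ and $|v|=3\Gamma$. It starts at $\psi$, so there is $v\in\W$ with $\Psi(x,v)=0$, and $|v|\leq2\Gamma$. One of the $N_2$ lattice points $w$ lies within $\eps$ of $v$. For all $x'$ in the piece, $|\Psi(x',w)|\leq\Gamma\eps\leq\alpha/2$. Thus at least one of the $N_2^{N_1}$ equally likely tables is valid.\done

\section*{Proof of Theorem~\ref{thm:main}}

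Take $C\geq\Gamma^{14}$, so that $s_{\min}\leq s_{\max}$. The first loop has
\[
J\geq\frac{\log(s_{\max}/s_{\min})}{3\log\Gamma}
\]
scales. We may draw all of its tables in advance. Their validity does not depend on the measurement errors or disturbances. By Lemma~\ref{lem:guess}, the probability that none is valid is at most
\[
(1-p)^J\leq\Big(\frac{\Gamma^{14}\eta}{r}\Big)^{\xi},\qquad\xi=-\frac{\log(1-p)}{3\log\Gamma}.
\]
Assume that at least one is valid.

The first measurement is within $2\eta\leq s_{\min}$ of $\gamma(0)$. After an abort at scale $s$, the measurement is within $\Gamma^3s$ of $\gamma(0)$. Hence Lemma~\ref{lem:survey} applies to each run of the first loop, and one of these runs completes. By induction, using Lemmas~\ref{lem:move} and~\ref{lem:survey}(b), every later table is valid and no later run aborts. Each run stays in $\Nb(e(\theta),\Gamma^3s)\subset\mathcal T$.

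The first loop and the two phases that change the scale use $O(\log(r/\eta))$ runs before $(\theta,s)=(D,s_{\min})$ is reached in the last phase. The phase that advances $\theta$ uses at most $1+D/(\kappa s_{\max})$ runs. Each run has bounded duration. From then on, $|x(t)-\gamma(D)|\leq\Gamma^3s_{\min}=\Gamma^{13}\eta$. Enlarging $C$ completes the proof.\done

\section*{Proof of Theorem~\ref{thm:sandwich}}

\emph{Part (a).} Take $k=1$ and $\W=\R^n$, and put $\bar r=2\dt\,\mathrm e^{L\dt}$. Let $\mathcal F$ be the set of Lipschitz maps $F:B(0,\bar r)\to\R^n$ with $|F(0)|=1$ and Jacobian in $K$ almost everywhere. This set is compact in the uniform norm. Indeed, the Arzel\`a--Ascoli theorem applies, and the closed convex constraint passes to weak-$*$ limits of the Jacobians.

For $F\in\mathcal F$, the solution $y_F$ of $\dot y=F(y)$, $y(0)=0$, stays in $B(0,\bar r/2)$ up to time $\dt$. It is not constant. Since $\dt<P(K)$, it cannot return to the origin at any time in $(0,\dt]$. By compactness, $\mu=\min_{F\in\mathcal F}|y_F(\dt)|$ is positive.

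Let $0<|v|\leq\rho$ and $b=|G(x_e)v|$, so that $\sigma|v|\leq b\leq L|v|$. Since $b\bar r\leq L\rho\bar r\leq r$, the map
\[
F(y)=h(x_e+by,u_e+v)/b
\]
belongs to $\mathcal F$. The trajectory from $x_e$ under $u_e+v$ is $x(t;v)=x_e+by_F(t)$. Hence $|\psi(v)|\geq\mu\sigma|v|$, and we may take $M=\max\{1,1/(\mu\sigma)\}$.

The maps $v\mapsto(x(t;v)-x_e)/t$, for $0<t\leq\dt$, vanish only at $v=0$. As $t\to0$, they converge uniformly to the invertible map $v\mapsto G(x_e)v$. Thus $\psi$ has degree $\pm1$. Theorem~\ref{thm:main}, with $\eta$ small, shows that the class is steerable.

\emph{Part (b).} In both cases, some $A\in K$ has the eigenvalue $\mathrm i\omega$ with $\omega\dt=2\pi$. In the second case we obtain it by scaling a matrix toward $0\in K$. Consider $\dot x=Ax+\sigma u$, and let $z\in\mathbb C^n\setminus\{0\}$ satisfy $z^\T A=\mathrm i\omega z^\T$. For every input,
\begin{align*}
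z^\T x(t_{i+1})&=\mathrm e^{\mathrm i\omega\dt}z^\T x(t_i)+\sigma z^\T u(t_i)\int_0^{\dt}\mathrm e^{\mathrm i\omega t}\,dt\\
&=z^\T x(t_i).
\end{align*}
Let $b$ be a unit vector along a nonzero real or imaginary part of $z$. Take $\gamma(\theta)=\theta b$ on $[0,1]$, with trim input $-A\gamma/\sigma$, and $x(0)=0$. Then $b^\T x(t_i)=0$, so $|x(t_i)-\gamma(1)|\geq1$ for every $i$.\done

\section*{Proof of Lemma~\ref{lem:period}}

Let $x(t)$ be a nonconstant orbit, with least period $T$, of a field $F$ as in the definition of $P(K)$. Translate so that $\int_0^Tx\,dt=0$. The origin then lies in the convex hull of the orbit.

Let $F_j$ be mollifications of $F$ near this convex hull. They converge uniformly to $F$ there, and their Jacobians $DF_j$ lie in $K$. For $U_j(x)=\int_0^1F_j(\lambda x)^\T x\,d\lambda$, differentiation gives
\[
F_j(x)-\nabla U_j(x)=\int_0^1\lambda\big(DF_j(\lambda x)-DF_j(\lambda x)^\T\big)x\,d\lambda.
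\]
The right-hand side has norm at most $\Omega(K)|x|$. The gradient integrates to zero around the orbit. Letting $j\to\infty$, and then using the Cauchy--Schwarz and Wirtinger inequalities, we obtain
\[
\int_0^T|\dot x|^2\,dt\leq\Omega(K)\int_0^T|x||\dot x|\,dt\leq\frac{\Omega(K)T}{2\pi}\int_0^T|\dot x|^2\,dt.
\]
Thus $\Omega(K)T\geq2\pi$.

Now let $n=2$. The orbit is a $C^1$ Jordan curve that encloses an area $a>0$. The average $\bar A$ of $DF$ over the enclosed region lies in $K$. Let $J$ be the rotation by a right angle, and let $Q=\int_0^T\dot x\dot x^\T dt$, which is positive definite. By the divergence theorem,
\[
a\bar A=\pm\int_0^T\dot x\,(J\dot x)^\T dt=\pm QJ^\T.
\]
This matrix has zero trace, so the eigenvalues of $\bar A$ are $\pm\mathrm i\sqrt{\det Q}/a$. Choose a symmetric matrix $S$ with $\det S=1$ and $SQS=\sqrt{\det Q}\,I$. The curve $Sx(t)$ also encloses the area $a$. By the isoperimetric inequality,
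\[
2\sqrt{\det Q}=\int_0^T|S\dot x|^2dt\geq\frac1T\Big(\int_0^T|S\dot x|\,dt\Big)^2\geq\frac{4\pi a}{T}.
\]
Hence $\omega(K)\geq\sqrt{\det Q}/a\geq2\pi/T$.\done

\section*{Proof of Theorem~\ref{thm:exact}}

In each case we match the bounds of Theorem~\ref{thm:sandwich}, whose upper bound also holds for known systems. Part (c) follows directly from Lemma~\ref{lem:period}. In part (a), Lemma~\ref{lem:period} gives $P(K)\geq2\pi/\Omega$, and a planar rotation gives $\omega(K)\geq\Omega$.

For part (b), note that the nonzero singular values of a skew-symmetric matrix come in pairs. Hence $\|A-A^\T\|/2$ is at most $1/\sqrt2$ times the Frobenius norm of the off-diagonal part of $A$. In particular, $\Omega(K)\leq\beta/\sqrt2$.

Suppose that $\ell_1\leq\ell'$. The numbers $\ell_j^2$ are then the side lengths of a possibly degenerate polygon. So there is $z\in\mathbb C^n$ with $|z_j|=\ell_j$ and $\sum_jz_j^2=0$. The vectors $a=\sqrt2\operatorname{Re}z/\beta$ and $b=\sqrt2\operatorname{Im}z/\beta$ are orthonormal. The matrix $(\beta/\sqrt2)(ab^\T-ba^\T)$ has row norms $\ell_j$ and the eigenvalue $\mathrm i\beta/\sqrt2$.

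Suppose that $\ell_1>\ell'$, and put $\lambda=\sqrt{\ell_1/\ell'}>1$. Dividing the first coordinate by $\lambda$ preserves periods. In the new coordinates, the off-diagonal part of any matrix in $K$ has squared Frobenius norm at most $\ell_1^2/\lambda^2+\lambda^2\ell'^2=2\ell_1\ell'$. The proof of Lemma~\ref{lem:period} uses only the convexity of the domain, so $P(K)\geq2\pi/\sqrt{\ell_1\ell'}$. With $b=(0,\ell_2,\dots,\ell_n)/\ell'$, the matrix $\ell_1\mathbf e_1b^\T-\ell'b\mathbf e_1^\T$ lies in $K$ and has the eigenvalue $\mathrm i\sqrt{\ell_1\ell'}$.\done

\section*{Proof of Theorem~\ref{thm:under}}

\emph{Perturbation.} Let $h$ and $h^0$ be $L$-Lipschitz on $\Nb(e,r)$, and let $e$ be $(k,M)$-loop-free at radius $r$ for $h^0$. Suppose that $|h(z)-h^0(z)|\leq b|z-e|^2$ there, with $b>0$. Put $r'=\min\{r,1/(2Mb\Lambda^2)\}$. We claim that $e$ is $(k,2M)$-loop-free at radius $r'$ for $h$.

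Let $v\in\W$ with $|v|\leq r'/(2\Lambda)$. The trajectory of $h$ from $x_e$ under $u_e+v$ stays within $\Lambda|v|$ of $e$. It is thus a trajectory of $h^0$ with a disturbance of size at most $br'\Lambda|v|$. By~\eqref{eq:gronwall},
\[
|\psi(v)-\psi^0(v)|\leq br'\Lambda^2|v|\leq|v|/(2M).
\]
This gives the first condition of Definition~\ref{def:lf}. The straight homotopy from $\psi^0$ to $\psi$ gives the second. By Theorem~\ref{thm:main} at radius $r'$, it now suffices to find such an $h^0$ at each $e(\theta)$, with $k$, $M$, and $b$ uniform over the class and the route.

\emph{Second-order systems, $\omega\dt<\pi$.} Move $e$ to the origin, so that $f(0)=0$. Let $h^0$ be the system $\ddot q=f(q)+G(0)u$. Subtracting the Lipschitz estimates at opposite inputs of norm $r$ gives $\|G(q)-G(0)\|\leq\omega^2|q|/r$. Thus we may take $b=\omega^2/r$. Extend $f$ to $\R^m$ by composing it with the projection onto $B(0,r)$.

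Take $k=2$ and $\W=\R^{2m}$. Consider $\ddot q=f(q)+a_j$ on the $j$th period, for $j=1,2$. Suppose that the motion begins and ends at rest at the origin. We show that $a_1=a_2=0$. For this argument, rescale time so that $\dt=1$ and $\omega<\pi$.

On $[0,1]$, the function $y(t)=q(t)-q(2-t)$ satisfies $y(0)=\dot y(0)=y(1)=0$. It also satisfies $\ddot y=a_1-a_2+\varphi$ with $|\varphi|\leq\omega^2|y|$. Integrating twice and eliminating $a_1-a_2$ gives
\[
y(t)=\int_0^1\big[(t-t')_+-t^2(1-t')\big]\varphi(t')\,dt'.
\]
The squared $L^2$ norm of the kernel is $\frac1{12}-\frac{13}{90}+\frac1{15}=\frac1{180}$. Since $\omega^2<\pi^2<\sqrt{180}$, we conclude that $y=0$. Hence $a_1=a_2$ and $\dot q(1)=\dot y(1)/2=0$.

The velocity $v=\dot q$ now vanishes at $0$ and $1$, and $|\ddot v|\leq\omega^2|v|$ almost everywhere on $[0,1]$. By Wirtinger's inequality,
\[
\pi^2\int_0^1|v|^2\leq\int_0^1|\dot v|^2=-\int_0^1v^\T\ddot v\leq\omega^2\int_0^1|v|^2.
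\]
Thus $v=0$ on $[0,1]$, and $a_1=a_2=0$.

The $\omega^2$-Lipschitz maps with $f(0)=0$ form a compact set under locally uniform convergence. This set is invariant under $f\mapsto f(\lambda\,\cdot)/\lambda$ for $\lambda>0$. Hence the final state has norm at least $\mu\max\{|a_1|,|a_2|\}$, for some $\mu>0$ that depends only on $m,\omega,\dt$. This gives $M=\max\{1,1/(\mu\sigma)\}$. The homotopy $\lambda f$, for $\lambda\in[0,1]$, deforms $\psi^0$ into an injective linear map without creating zeros. So the degree is $\pm1$.

\emph{Second-order systems, $\omega\dt\geq\pi$.} Put $\omega_0=\pi/\dt\leq\omega$, and start the system
\[
\ddot q=-\omega_0^2q+\sigma u+\eta\cos(\omega_0t)\mathbf e_1
\]
at rest at the origin, on any route of rest states that begins there. The function $\cos(\omega_0t)$ integrates to zero over every sampling period. Variation of constants therefore gives $\dot q(t_i)=(-1)^i\eta t_i\mathbf e_1/2$ for all inputs. For every $\eta>0$, the state leaves the tube.

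\emph{Controllable linearizations.} Let $\omega\dt<\pi$, and let $h^0$ be the linearization at $e$, so that $b=L$. Sampling preserves the controllability of $(A,B)$ if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/\dt$~\cite{khn}. This condition holds here, and $\int_0^{\dt}\mathrm e^{At}dt$ is invertible. With $k=n$, the linear map $\psi^0$ is therefore onto $\R^n$ and injective on the sequences $(0,\dots,0,u)$. Extend these sequences to a subspace $\W$ on which $\psi^0$ is bijective. The same $\W$ works for nearby pairs, so compactness gives a uniform $M$.\done

\section*{Proof of Theorem~\ref{thm:det}}

The other coordinates carry no information about $g$ beyond the inputs. We may therefore consider the scalar system $\dot x=g(x)+u$, and rescale so that $\ell=1$ and $\dt\geq6.1$. Write $X_i=x(t_i)$. Call $g$ \emph{admissible} if $g(0)=0$ and its slopes lie in $[0.8,1]$.

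Say that an admissible $g$ \emph{escapes at step $i$} if its closed-loop trajectory has $X_i\neq0$ and $|x(t)|\leq|X_i|/2$ for $t\leq t_{i-1}$, and if $g$ has slope $0.85$ on $\{|x|>|X_i|/2\}$. For $g(x)=0.85x$, either $x\equiv0$, and we are done, or $g$ escapes at the first step with $X_i\neq0$. We show that if $g$ escapes at step $i$, then some admissible function has the same $X_i$ and escapes at step $i+1$ with $|X_{i+1}|\geq2|X_i|$. Finitely many repetitions take the state out of the tube.

Rescale the state and the input so that $X_i=1$. During the last period, the state crossed $[1/2,1]$ with velocity $V(x)=g(x)+u(t_{i-1})$, which is positive and increasing there. For $b\in[1/2,3/4]$, define
\[
\chi_b(x)=-\frac{x-1/2}{20}+\frac{(x-b)_+}{5}\quad\text{on }[1/2,1].
\]
Extend $\chi_b$ by zero on the left and by the constant $\chi_b(1)$ on the right. Then $g+\chi_b$ is admissible, $V+\chi_b>0$ on $[1/2,1]$, and $\chi_b(1)\geq1/40$.

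For $b=1/2$, we have $\chi_b\geq0$, so the crossing of $[1/2,1]$ takes no longer than before. For $b=3/4$, the function $\chi_b$ has zero integral over $[1/2,1]$ and is first negative, then positive. Since $V^{-2}$ is decreasing,
\[
\int_{1/2}^1\frac{dx}{V+\chi_b}\geq\int_{1/2}^1\Big(\frac1V-\frac{\chi_b}{V^2}\Big)dx\geq\int_{1/2}^1\frac{dx}{V}.
\]
By continuity, some $b$ leaves the crossing time unchanged. The functions $g$ and $g+\chi_b$ then produce the same data up to time $t_i$, so the controller applies the same next input to both. The two resulting velocities $\dot x(t_i^+)$ differ by at least $1/40$.

For any admissible function, a period that starts with velocity $v$ produces a displacement of the same sign as $v$ and of size at least
\[
|v|\,\frac{\mathrm e^{0.8\dt}-1}{0.8}\geq160|v|,
\]
because $\mathrm e^{4.88}>129$. Thus $|X_{i+1}|<2$ requires $v\in(-3/160,1/160)$. This open interval has length $1/40$ and cannot contain both velocities. Keep a function for which $|X_{i+1}|\geq2$. It has slope $0.85$ outside $[-1,1]$. Its trajectory is monotone on each period, so it satisfies $|x(t)|\leq1$ for $t\leq t_i$. Hence it escapes at step $i+1$.\done

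\end{document}
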